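\documentclass[a4paper,12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\begin{flushleft}
{\Large
\textbf{Moving remote inputs to the nearest neighbors gives a short proof of the sparse Green's function theorem on trees}
}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wybo, Boccalini, Torben-Nielsen and Gewaltig showed that, for generalized cable equations on a tree graph with point inputs, the voltage at an input location is determined by the local input and the voltages at the nearest neighbors, through kernels given by ratios of local determinants. We give a short, self-contained proof of their theorem, determinant formulas included. It applies at every frequency at which the Green's function (GF) exists and is unique, and at which the attenuation functions and the kernels are defined. Seen from the neighborhood of one location, each remote input can be moved to a nearest neighbor. Cramer's rule and a single elimination step then give the result. The transitivity property that justifies the move is derived directly from uniqueness. The proof uses no induction and no explicit construction of the GF.
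\end{abstract}

\section{Introduction}
A neuron collects synaptic currents at many sites on its dendritic tree. When the membrane between these sites responds linearly, the effect of the morphology is captured by the Green's function (GF) of the cable equation \citep{Koch1998, Wybo2013}. In the Fourier domain, the voltages and currents at $n$ input locations are related by
\begin{equation}\label{eq:GF}
V_j = \sum_{k=1}^{n} g_{jk} I_k, \qquad j=1,\dots,n,
\end{equation}
a system with $n^2$ kernels. \citet{Wybo2015} recast it as
\begin{equation}\label{eq:SGF}
V_i = f_i I_i + \sum_{j \neq i} h_{ij} V_j,
\end{equation}
the \emph{sparse Green's function} (SGF) formalism. Their Theorem~1 states that $h_{ij}$ vanishes unless $i$ and $j$ are nearest neighbors, and expresses the other kernels through determinants that involve only $i$ and its neighbors. For suitably placed inputs, $3n-2$ kernels remain.

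The original proof has two long parts. First, a transitivity property of the GF \citep[page 63]{Koch1998} is established by a recursion from the leaves, a Wronskian formula and four cases. Then the input locations are ordered, the determinant of the full $n \times n$ attenuation matrix is factorized by induction, and three kinds of minors are treated in turn.

Both parts have counterparts in other fields. GFs of Schr\"odinger operators factorize along paths on discrete trees \citep[\S 3.2]{Aizenman2013} and on metric trees \citep[Lemma 2.3]{Anantharaman2021}. Given transitivity, the attenuation matrix is a product distance matrix in the sense of \citet{Bapat2013}, whose determinant and inverse can be assembled from the blocks of a graph. \citet[Theorem C]{Choudhury2019} prove this by a short induction over cut vertices; see also the local inverse formula of \citet{Johnson1998} and \citet{Strang2016}. This is the shortest route to the SGF formulas that we know in the literature. Finally, for the Laplacian with Kirchhoff conditions, the pattern of zeros is a known property of the Dirichlet-to-Neumann matrix \citep[Proposition 1.2]{Daners2025}.

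Here we prove the whole theorem without computing the determinant or the inverse of the full matrix. We fix one location $i$ and look only at the voltages at $i$ and its nearest neighbors. For these voltages, an input further away is equivalent to an input at the neighbor behind which it lies. The corresponding rows of \eqref{eq:GF} therefore form a square system, and \eqref{eq:SGF} is Cramer's rule for the unknown $I_i$ in that system.

\subsection*{The system of equations}
We consider the equations of \citet{Wybo2015} at a fixed frequency, which we omit from the notation. Let $\cP=\{1,\dots,n\}$ be a set of distinct input locations on a finite tree graph. On each edge,
\begin{equation}\label{eq:ODE}
L_0(x) V''(x) + L_1(x) V'(x) + L_2(x) V(x) = L_3(x) \sum_{k} I_k\, \delta(x-x_k),
\end{equation}
where the coefficients are continuous complex functions and $L_0$ has no zeros. The voltage is continuous on the tree. At a leaf $\lambda$, and at any other node $\phi$ with adjacent edges $\epsilon$, it satisfies respectively
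\begin{equation}\label{eq:nodes}
L_1^{\lambda} V'(\lambda) + L_2^{\lambda} V(\lambda) = L_3^{\lambda} I_{\lambda},
\qquad
\sum_{\epsilon} L^{\epsilon} V_{\epsilon}'(\phi) - L_1^{\phi} V(\phi) = L_2^{\phi} I_{\phi}.
\end{equation}

It is convenient to regard every input location as a node. At a location $k$ inside an edge, equation \eqref{eq:ODE} then amounts to the node condition $L_0(x_k)\,[V'(x_k^+)-V'(x_k^-)] = L_3(x_k) I_k$. All node conditions now have the form
\begin{equation}\label{eq:source}
\sigma_{\nu}(V) = \beta_{\nu} I_{\nu},
\end{equation}
where $\sigma_{\nu}(V)$ is a linear combination of the value and the one-sided derivatives of $V$ at the node $\nu$, $\beta_\nu$ is a constant, and $I_{\nu}=0$ for $\nu \notin \cP$. By a \emph{field} we mean a continuous function on the tree that solves the homogeneous version of \eqref{eq:ODE} between the nodes. A field $u$ has a \emph{source} at $\nu$ if $\sigma_{\nu}(u) \neq 0$. Throughout, we assume:
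\begin{enumerate}
\item[(A1)] The GF is well defined: for each $k \in \cP$, exactly one field $g(\cdot,k)$ satisfies \eqref{eq:source} with $I_k=1$ and all other inputs zero. We write $g_{jk} = g(j,k)$.
\item[(A2)] The \emph{attenuation functions} $a_{jk} = g_{jk}/g_{kk}$ are well defined: $g_{kk} \neq 0$ for each $k \in \cP$.
\end{enumerate}
Both assumptions are implicit in the original theorem, which is stated in terms of these objects. We do not assume that $g_{jk}=g_{kj}$.

\section{Methods}
\subsection*{A local derivation of the sparse formalism}
We start with the notation needed to state the theorem.

\begin{notation}
We write $G=(g_{jk})_{j,k \in \cP}$, and $A(\mathcal{S}) = (a_{jk})_{j,k \in \mathcal{S}}$ for $\mathcal{S} \subseteq \cP$. Removing row $j$ and column $i$ from a square matrix $X$ leaves $X[j;i]$. Thus $\adj(X)_{ij} = (-1)^{i+j} \det X[j;i]$, where the sign uses the positions of $i$ and $j$ in $X$. The empty determinant is $1$.
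\end{notation}

Suppose that $\det G[i;i] \neq 0$. Then, whatever the value of $I_i$, the voltages $V_j$ with $j \neq i$ in \eqref{eq:GF} can be \emph{prescribed freely}, and they determine the remaining inputs. This justifies the next definition.

\begin{definition}\label{def:kernels}
If $\det G[i;i] \neq 0$, the \emph{kernels} $f_i$ and $h_{ij}$ are the unique numbers for which \eqref{eq:SGF} holds for all inputs.
\end{definition}

\citet{Wybo2015} define $f_i = 1/(G^{-1})_{ii}$ and $h_{ij} = -(G^{-1})_{ij}/(G^{-1})_{ii}$. Whenever these expressions make sense, $\det G[i;i] = (G^{-1})_{ii}\det G \neq 0$, and row $i$ of $I = G^{-1}V$ shows that the two definitions agree.

\begin{definition}
Two distinct points of $\cP$ are \emph{nearest neighbors} when the path that joins them contains no third point of $\cP$. A \emph{set of nearest neighbors} is a maximal subset of $\cP$ whose points are pairwise nearest neighbors. The \emph{branches} at a point are the connected components that remain when this point is removed from the tree.
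\end{definition}

The differential equation enters only through the following property.

\begin{lemma}\label{lem:trans}
\textbf{Transitivity.} Assume (A1) and (A2). If $j,k,l \in \cP$ and $l$ lies on the path from $j$ to $k$, endpoints included, then
\begin{equation}\label{eq:trans}
g_{jk} = a_{jl}\, g_{lk}, \qquad \text{or equivalently} \qquad a_{jk} = a_{jl}\, a_{lk}.
\end{equation}
\end{lemma}

The proof takes a few lines and is given in appendix~\S\ref{app:trans}.

\begin{theorem}[\citealp{Wybo2015}]\label{thm:main}
Assume (A1) and (A2), and let $i \in \cP$ satisfy $\det G[i;i] \neq 0$. Let $\cN_1,\dots,\cN_p$ be the sets of nearest neighbors that contain $i$, and let $\cU$ be their union. Then $\det A(\cU)[i;i] \neq 0$, and:
\begin{itemize}
\item[i)] the input kernel is
\begin{equation}\label{eq:f}
f_i = g_{ii}\, \frac{\det A(\cN_1) \cdots \det A(\cN_p)}{\det A(\cU)[i;i]};
\end{equation}
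\item[ii)] if $j \in \cN_q \setminus \{i\}$, then
\begin{equation}\label{eq:h}
h_{ij} = (-1)^{i+j+1}\, \frac{\det A(\cN_q)[j;i]\, \prod_{s \neq q} \det A(\cN_s)}{\det A(\cU)[i;i]};
\end{equation}
\item[iii)] if $j \neq i$ is not a nearest neighbor of $i$, then $h_{ij}=0$. Likewise $h_{ji}=0$, whenever the kernels at $j$ are defined.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sign}
The sign in \eqref{eq:h} must be computed from the positions of $i$ and $j$ within $\cN_q$, since their labels in $\cP$ may give a different parity. Then $(-1)^{i+j} \det A(\cN_q)[j;i] = \adj(A(\cN_q))_{ij}$, which does not depend on the order in which the points are listed.
\end{remark}

\begin{proof}
The set $\cU$ consists of $i$ and its nearest neighbors.

\emph{Step 1: moving the inputs.} For $k \in \cP \setminus \{i\}$, let $l \in \cU \setminus \{i\}$ be the first point of $\cP$ after $i$ on the path from $i$ to $k$. For every $j \in \cU$, the path from $j$ to $k$ contains $l$, because either $j=l$ or the path from $i$ to $j$ avoids $l$. By Lemma~\ref{lem:trans}, $g_{jk} = a_{jl}\,g_{lk}$ for all $j \in \cU$. So the input at $k$ contributes a multiple of column $l$ of $A(\cU)$ to the voltages on $\cU$, whereas the input at $i$ contributes $g_{ii}I_i$ times column $i$. Hence there is a vector $\mathbf{c}$ with
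\begin{equation}\label{eq:square}
(V_j)_{j \in \cU} = A(\cU)\, \mathbf{c}, \qquad c_i = g_{ii} I_i.
\end{equation}
Multiplying by row $i$ of the adjugate gives Cramer's rule for $c_i$:
\begin{equation}\label{eq:cramer}
\sum_{j \in \cU} \adj(A(\cU))_{ij}\, V_j = \det A(\cU)\; g_{ii} I_i.
\end{equation}
The coefficient of $V_i$ is $D = \det A(\cU)[i;i]$. It is non-zero: with $I_i=0$ the voltages on $\cU \setminus \{i\}$ can be prescribed freely, so \eqref{eq:square} shows that $A(\cU)[i;i]$ is surjective. Solving \eqref{eq:cramer} for $V_i$ gives an equation of the form \eqref{eq:SGF}. As the kernels are unique,
\begin{equation}\label{eq:local}
f_i = \frac{g_{ii} \det A(\cU)}{D}, \qquad
h_{ij} =
\begin{cases}
-\adj(A(\cU))_{ij}/D, & j \in \cU \setminus \{i\}, \\
0, & j \notin \cU.
\end{cases}
\end{equation}
This proves \emph{iii)}, the claim on $h_{ji}$ following by exchanging $i$ and $j$.

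\emph{Step 2: factorizing the numerators.} The path between two neighbors of $i$ is contained in the union of their paths to $i$, so the only point of $\cP$ that can lie between them is $i$. The sets $\cN_q \setminus \{i\}$ are therefore the neighbors of $i$, grouped by their branch at $i$. List $i$ first and then these groups. From each row $j \neq i$ of $A(\cU)$, subtract $a_{ji}$ times row $i$. By Lemma~\ref{lem:trans}, the new entry $a_{jk} - a_{ji}a_{ik}$ is zero unless $k$ lies in the same branch as $j$. Thus, for some row vectors $\mathbf{r}_q$ and square matrices $B_q$,
\begin{equation}\label{eq:blocks}
A(\cU) \longrightarrow
\begin{pmatrix}
1 & \mathbf{r}_1 & \cdots & \mathbf{r}_p \\
0 & B_1 & & 0 \\
\vdots & & \ddots & \\
0 & 0 & & B_p
\end{pmatrix},
\qquad
A(\cN_q) \longrightarrow
\begin{pmatrix}
1 & \mathbf{r}_q \\
0 & B_q
\end{pmatrix}.
\end{equation}
So $\det A(\cN_q) = \det B_q$ and $\det A(\cU) = \prod_q \det A(\cN_q)$, which with \eqref{eq:local} gives \emph{i)}.

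For \emph{ii)}, number the sets so that $q=1$; then $i$ and $j$ have the same positions in $\cU$ as in $\cN_1$. Only multiples of row $i$ were subtracted, so the minors $[j;i]$ are unchanged in \eqref{eq:blocks}. Without row $j$ and column $i$, the large matrix is block upper triangular. Its first diagonal block is what remains of the small matrix, and the others are $B_2,\dots,B_p$. Hence
\[
\det A(\cU)[j;i] = \det A(\cN_1)[j;i]\, \prod_{s \neq 1} \det A(\cN_s),
\]
which with \eqref{eq:local} gives \emph{ii)}.
\end{proof}

The kernel count of \citet{Wybo2015} follows.

\begin{corollary}
\textbf{Number of kernels.} Assume (A1), (A2) and $\det G[i;i] \neq 0$ for all $i$. The number of kernels not set to zero by Theorem~\ref{thm:main}\,iii) is
\[
M = n + \sum_{\cN} |\cN|\,(|\cN|-1) \geq 3n-2,
\]
where the sum runs over all sets of nearest neighbors. We have $M=3n-2$ if no such set has more than two points, for instance if all inputs lie on one edge.
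\end{corollary}

\begin{proof}
Each pair of nearest neighbors carries two kernels and, by Step 2, lies in exactly one set. This gives the formula. Fix $o \in \cP$, and for $k \neq o$ let $\pi(k)$ be the next point of $\cP$ on the path from $k$ to $o$. The $n-1$ pairs $\{k,\pi(k)\}$ are distinct pairs of nearest neighbors, so $M \geq 3n-2$. Now suppose that no set has more than two points, and let $j,k$ be nearest neighbors. If $j$ lies on the path from $k$ to $o$, then $j = \pi(k)$. Otherwise $k$ and $\pi(j)$ are neighbors of $j$ in the same branch, so $k=\pi(j)$. Hence there are no other pairs.
\end{proof}

\section{Validation}
As a check on the signs and the normalization, take $V'' - \gamma^2 V = \sum_k I_k\, \delta(x-x_k)$ on $[0,1]$, with $\operatorname{Re}\gamma > 0$, $V'(0)=\gamma V(0)$ and $V'(1)=-\gamma V(1)$. Here $g_{jk} = -e^{-\gamma|x_j-x_k|}/(2\gamma)$. Place three inputs in the interior with spacing $\Delta x$, let $i$ be the middle one, and put $z = e^{-\gamma \Delta x}$. Then $\det A(\cN_1) = \det A(\cN_2) = 1-z^2$ and $\det A(\cU)[i;i] = 1-z^4$, so Theorem~\ref{thm:main} gives
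\[
f_i = -\frac{(1-z^2)^2}{2\gamma(1-z^4)} = -\frac{\tanh(\gamma \Delta x)}{2\gamma},
\qquad
h_{i,i\pm1} = \frac{z(1-z^2)}{1-z^4} = \frac{1}{2\cosh(\gamma \Delta x)}.
\]
These are the uniform cable kernels from which \citet{Wybo2015} recover the second order finite difference scheme.

\section{Summarizing remarks}
We have derived all three parts of the SGF theorem from the differential equation, assuming that the GF, the attenuation functions and the kernels are defined. Transitivity is used twice. At the neighbors of $i$ it removes the remote inputs, which gives the sparseness. At $i$ itself it separates the branches, which gives the products of determinants. The matrix $G$ need not be symmetric or invertible.

\section{Discussion}
Compared with the original proof, the recursion from the leaves, the Wronskian formula and the four cases are replaced by one uniqueness argument. The global ordering of the locations, the inductions and the case analysis of the minors are no longer needed. In particular, no minor has to be shown to vanish, since a remote voltage never appears in \eqref{eq:cramer}.

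The route through product distance matrices also needs Lemma~\ref{lem:trans}, because transitivity is its hypothesis. It then identifies the sets of nearest neighbors with the blocks of a graph on all of $\cP$, proves a determinant formula by induction, and proposes and verifies a formula for the inverse, again by induction. Finally, it applies these results to a second set of points to identify the denominator, and converts the inverses into minors by Cramer's rule. Of these steps, the present proof keeps Cramer's rule and a single elimination. The global block structure, the inductions and the inverse formula are replaced by the observation \eqref{eq:square}. That route does yield more, namely the determinant of the full matrix, but the SGF theorem does not require it.

The tools themselves are classical. The subtraction in Step 2 is the elementary step that \citet{Wybo2015} and \citet{Choudhury2019} iterate. Replacing remote inputs by an equivalent input at a terminal is the idea behind Norton's theorem in circuit theory. The proof of Lemma~\ref{lem:trans} uses the familiar fact that clamping a point to zero decouples the branches at that point, a continuous analogue of the resolvent argument for discrete trees \citep{Aizenman2013}. Our contribution is to reduce to the square system \eqref{eq:square} before any determinant is computed, so that one elimination suffices.

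\appendix
\section{Proof of Lemma \ref{lem:trans}}\label{app:trans}
\begin{proof}
A field without sources is zero, since adding it to $g(\cdot,l)$ would otherwise contradict (A1). By (A2), $g(\cdot,l)$ is not zero, so it has a source at $l$, and nowhere else. Any field with no source outside $l$ is therefore a multiple of $g(\cdot,l)$: subtracting a suitable multiple leaves no source at all.

The claim is trivial if $l=j$ or $l=k$. Otherwise the branch $T$ at $l$ that contains $j$ does not contain $k$. Define
\[
u(x) =
\begin{cases}
g(x,k) - g(x,l)\, g_{lk}/g_{ll}, & x \in T, \\
0, & x \notin T.
\end{cases}
\]
The first expression vanishes at $x=l$, so $u$ is continuous and hence a field. As $k \notin T$, it has no source outside $l$, so it is a multiple of $g(\cdot,l)$. Since $u(l)=0$ and $g_{ll} \neq 0$, that multiple is zero. The equation $u(j)=0$ is \eqref{eq:trans}.
\end{proof}

\end{document}
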